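# A Two-Thirds Rate for Convex Federated Learning With a Shared Auxiliary Dataset and Few Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge server often owns an auxiliary dataset whose gradient stays within $\sigma$ of the global gradient. We study how many communication rounds such a dataset can save. The setting is $\beta$-smooth convex losses, a fixed number $M\ge2$ of fully participating devices with gradient divergence $\delta$, a minimizer of norm at most $D$, exact local computation, and deterministic algorithms in unrestricted dimension. If the dataset is shared with the devices, the minimax error after $R$ rounds is of order $\min\{\beta D^2/R^2,\ \delta D/R,\ \sigma D/R^{2/3}\}$, up to one factor logarithmic in $\beta D/\sigma$. The last term is attained by a new algorithm that needs no bound on the heterogeneity of the devices. If the dataset stays in the server, and $\beta D/\sigma$ and $\delta/\sigma$ exceed a constant times $R^{9/2}$, the minimax error is of order $\sigma D/\sqrt R$, even with two devices. The location of the auxiliary data can therefore change the exponent of the optimal rate.**

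***Index Terms*—Auxiliary dataset, communication rounds, federated learning, gradient divergence, lower bounds.**

## I. Introduction

Federated learning (FL) over wireless links is limited mainly by communication, and differences between the devices' data increase the number of rounds it needs. An edge server may hold non-sensitive data that represent the population better than the data of any one device. It is natural to use them to shorten training.

Xiang et al. [1] pursue this idea. They minimize the number of rounds in a convergence bound and let the edge server train on an auxiliary dataset. They accept that dataset when its gradient divergence $\sigma$ (written $\delta^{(s)}$ there) is below a certain fraction of the devices' divergence $\delta$. This criterion compares two upper bounds for particular algorithms, so it leaves three questions open. What is the smallest possible number of rounds? How accurate must the auxiliary data be to reduce it? Is anything lost by keeping the data in the server, instead of distributing them as in [2]?

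We study these questions for smooth convex losses, deterministic algorithms with exact local computation, and a fixed number $M$ of participants. Standard techniques give the errors $\beta D^2/R^2$, $\delta D/R$ and $\sigma D/\sqrt R$. One might hope that a shared dataset simply replaces $\delta$ by $\sigma$ and gives $\sigma D/R$. The true rate lies strictly between this hope and $\sigma D/\sqrt R$. Our contributions are the following.

1) We design *anchored collaborative training*. With a shared dataset, its error is $O(ML\sigma D/R^{2/3})$, where $L=\lceil\log_2(2+3\beta D/\sigma)\rceil$. The devices may be arbitrarily heterogeneous, and each exchanges a constant number of vectors per round (Theorem 1).
2) We prove the lower bound $\Omega(\min\{\beta D^2/R^2,\delta D/R,\sigma D/R^{2/3}\})$ for all parameter values and all $M\ge2$. We also show that the dependence on $\beta$ in Theorem 1 cannot be removed entirely (Theorem 2).
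3) For a dataset kept in the server, we prove the lower bound $\Omega(\sigma D/\sqrt R)$ for all $M\ge2$, provided that $\min\{\beta D,\delta\}\ge C_0\sigma R^{9/2}$ for an absolute constant $C_0$ (Theorem 3).
4) We obtain an algorithm-independent validity condition. For fixed $M$, and up to the factor $L$, a shared dataset starts to help at $\sigma=\min\{\delta R^{-1/3},\beta DR^{-4/3}\}$ (Corollary 1).

Section II reviews earlier work and Section III defines the model. Section IV develops the algorithm, Section V gives the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

One line of research uses extra data to counter heterogeneity. In [2], Zhao et al. distribute a small common dataset to the devices and report large gains in accuracy. In [3], Mai et al. train on the extra data in the server, under the same uniform gradient condition that we use. They argue from a reformulation and from experiments that sharing may be unnecessary. In [1], Xiang et al. combine server training with a choice of local epochs based on the gradient divergence analysis of Wang et al. [4]. None of these works gives an algorithm-independent lower bound.

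A second line assumes that the auxiliary and global losses have similar *Hessians*. In [5], Kovalev et al. obtain optimal rates under this assumption. In [6] and [7], Woodworth et al. and Chayti and Karimireddy treat stochastic and nonconvex problems. In [8], Bylinkin et al. allow several similarity constants. A bound on the gradient difference does not make the Hessian difference smaller than order $\beta$, so these guarantees remain polynomial in $\beta$ in our setting.

A third line concerns lower bounds without auxiliary data. In [9], Arjevani and Shamir split a chain of coupled coordinates between two machines. They obtain the rates $1/R^2$ and $1/R$ for smooth and Lipschitz losses, and suggest Moreau smoothing to match the latter. In [10], Woodworth and Srebro prove lower bounds for proximal oracles. In [11], Patel et al. determine the minimax rate when heterogeneity is bounded only at the optimum.

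We borrow several tools. Our outer iteration is modeled on mirror descent under relative smoothness [12], [13], and our inner iteration is a standard accelerated method [14]. The $\sigma D/\sqrt R$ baseline is a hybrid proximal extragradient method [15]. The lower bounds use the split chain of [9], [10], a smoothed maximum function and resisting rotations in the style of [16], [17], and a tail cutoff similar to that of [18]. To our knowledge, the comparison inequality of Lemma 1, the algorithm built on it, and the two hard auxiliary losses are new.

## III. System Architecture and Preliminaries

### A. System Architecture

An edge server coordinates $M\ge2$ devices. The same model describes a cloud that coordinates $M$ edge servers. Device $i$ holds a loss $F_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize

$$F=\sum_{i=1}^M f_i,\qquad f_i=F_i/M.$$

The server holds the loss $H$ of the auxiliary dataset. In the **shared** architecture every device also holds $H$, and the one-time cost of distributing the dataset is not counted. In the **server-only** architecture no device holds $H$.

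A party accesses the losses $G_1,G_2,\dots$ that it holds through queries. At a query point $v$ it may request their values and gradients. It may also request the exact result of regularized local training,

$$\arg\min_x\Big\{\sum_l a_lG_l(x)+\tfrac12\|x-v\|^2\Big\},\qquad a_l\ge0. \tag{1}$$

In each round the server makes queries and broadcasts a message, and then every device makes queries and replies. After $R$ rounds the server may query again, and it outputs $\hat x$.

Algorithms are deterministic and know the parameters defined below. Each algorithm has a finite bound $Q$ on the number of queries per party in each of these steps. This bound is arbitrary but does not depend on $d$. Message lengths are unrestricted.

### B. Preliminaries

*Assumption 1:* The losses $F_1,\dots,F_M,H$ are convex and $\beta$-smooth, that is, their gradients are $\beta$-Lipschitz.

*Assumption 2:* $F$ has a minimizer $x^*$ with $\|x^*\|\le D$. We write $F^*=F(x^*)$.

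*Definition 1 (Gradient Divergence):* An instance has device divergence $\delta\in(0,\infty]$ and auxiliary divergence $\sigma\in(0,\infty)$ if, for all $x$ and $i$,

$$\|\nabla F_i(x)-\nabla F(x)\|\le\delta,\qquad \|\nabla H(x)-\nabla F(x)\|\le\sigma. \tag{2}$$

*Definition 2 (Minimax Error):* Take the supremum of $F(\hat x)-F^*$ over all $d$ and all instances satisfying Assumptions 1 and 2 and (2). Its infimum over $R$-round algorithms is denoted by $\mathcal E_{\rm sh}(R)$ in the shared architecture and by $\mathcal E_{\rm srv}(R)$ in the server-only architecture. Clearly $\mathcal E_{\rm sh}\le\mathcal E_{\rm srv}$.

TABLE I. NOTATION

| Symbol | Meaning |
|---|---|
| $B_G(x,z)$ | Bregman divergence $G(x)-G(z)-\langle\nabla G(z),x-z\rangle$ |
| $G^\mu(y)$ | Moreau envelope $\min_x\{G(x)+\frac\mu2\lVert x-y\rVert^2\}$ |
| $\varphi(x)$ | regularized auxiliary loss $H(x)+\frac{\sigma}{2D}\lVert x\rVert^2$ |
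| $L$ | $\lceil\log_2(2+3\beta D/\sigma)\rceil$ |

For convex $G$, the envelope $G^\mu$ is convex and $\mu$-smooth. Its gradient at $y$ is $\mu(y-x)$, where $x$ is the minimizer in its definition. This *proximal point* $x$ is a 1-Lipschitz function of $y$.

## IV. Anchored Collaborative Training

### A. Comparing a Device Loss at Two Models

After local training the devices hold different models, and the server must replace them by one. The cost of moving a device from $x$ to $y$ is usually bounded through $\delta\|x-y\|$. The next lemma uses $\sigma$ instead. Its price is a factor of two, a logarithm, and terms that involve only the auxiliary loss.

*Lemma 1:* Under Assumption 1 and (2), for every $i$ and all $x,y,z$,

$$B_{f_i}(y,z)\le 2B_{f_i}(x,z)+4L\,B_\varphi(x,z)+2L\,B_\varphi(y,z)+3L\sigma\|x-y\|. \tag{3}$$

*Proof:* See Appendix A. □

A factor of two in a Bregman term only halves the step size of mirror descent. The device must, however, control $B_\varphi(x,z)$ while it trains. This is where sharing is used.

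### B. The Process in the Edge Server

*1) An Accelerated Subroutine:* Let $\Gamma$ be convex and $K$-smooth, let $S$ be convex, and let $c$ be a starting point. Put $A_j=j(j+1)/2$ and $y_0=v_0=c$. For $j=1,\dots,k$, compute

$$
\begin{aligned}
q_j&=(A_{j-1}y_{j-1}+jv_{j-1})/A_j,\\
\Psi_j(x)&=K\|x-c\|^2+\sum_{l=1}^j l\,[\Gamma_l(x)+S(x)],\\
v_j&=\arg\min\Psi_j,\qquad y_j=(A_{j-1}y_{j-1}+jv_j)/A_j,
\end{aligned}\tag{4}
$$

where $\Gamma_l(x)=\Gamma(q_l)+\langle\nabla\Gamma(q_l),x-q_l\rangle$.

*Lemma 2 (standard, cf. [14]):* $A_k(\Gamma+S)(y_k)\le\min\Psi_k$.

*Proof:* See Appendix B. □

*2) Anchors and the Stage Objective:* Training is divided into stages of $k$ rounds. The state consists of a center $c$ and, for each device, a finitely supported probability distribution $\nu_i$ of *anchors*. Define

$$\tilde f_i(x)=\mathbb E_{z\sim\nu_i}B_{f_i}(x,z),\qquad \tilde\varphi_i(x)=\mathbb E_{z\sim\nu_i}B_\varphi(x,z),\qquad \underline F=F-\sum_i\tilde f_i.$$

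The function $\underline F$ is affine and satisfies $\underline F\le F$. A stage applies (4) with $K=M\mu$ and

$$g_i=\tilde f_i+2L\tilde\varphi_i+L\,B_\varphi(\cdot,c),\qquad \Gamma=\sum_i g_i^\mu,\qquad S=\tfrac12\underline F+L\sum_i\tilde\varphi_i. \tag{5}$$

**Algorithm 1: Anchored Collaborative Training in the Edge Server**

1. Set $k=\lfloor R^{1/3}\rfloor$, $\mu=k^2L\sigma/D$ and $c=\arg\min\varphi$. Let each $\nu_i$ be the point mass at $c$.
2. Repeat for $k^2$ stages:
   - Run (4) for $k$ steps on the functions (5). In step $j$, broadcast $q_j$, receive $x_{i,j}$ and $\nabla f_i(x_{i,j})$, and use $\nabla\Gamma(q_j)=\mu\sum_i(q_j-x_{i,j})$.
   - Record $y_k$ and set $c\leftarrow v_k$.
   - Replace $\nu_i$ by the distribution with mass $j/A_k$ at $x_{i,j}$, for $j=1,\dots,k$.
3. Output the average of the recorded points.

The function $S$ equals $ML\varphi$ plus an affine function whose slope the server can compute from the uploads. Additive constants do not affect (4). Hence each $v_j$ is obtained by one query of the form (1).

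### C. The Process in an End Device

The first broadcast of each stage is $q_1=c$, so every device knows the center.

**Algorithm 2: Anchored Collaborative Training in Device $i$**

1. At the start of a stage, set $b_i=\mathbb E_{z\sim\nu_i}[\nabla f_i(z)+2L\nabla\varphi(z)]+L\nabla\varphi(c)$.
2. On receiving $q_j$, compute the proximal point of $g_i$:
$$x_{i,j}=\arg\min_x\Big\{f_i(x)+3L\varphi(x)-\langle b_i,x\rangle+\tfrac\mu2\|x-q_j\|^2\Big\}.$$
3. Upload $x_{i,j}$ and $\nabla f_i(x_{i,j})$. In the very first round, also upload $\nabla f_i(c)$.
4. At the end of the stage, update $\nu_i$ as in Algorithm 1.

Step 2 is also a query of the form (1).

### D. Convergence

Let $\lambda=M\mu/A_k$. To each state associate the nonnegative potential

$$P(x)=\sum_i\big[\tilde f_i(x)+3L\tilde\varphi_i(x)\big]+ML\,B_\varphi(x,c)+\lambda\|x-c\|^2.$$

*Lemma 3:* If a stage records $y_k$ and changes the potential from $P$ to $P'$, then for every $x$,

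$$F(y_k)-F(x)\le 2P(x)-2P'(x)+\frac{9ML^2\sigma^2}{4\mu}.$$

*Proof:* See Appendix B. □

*Theorem 1:* Suppose that Assumptions 1 and 2 and (2) hold, where $\delta=\infty$ is allowed. In the shared architecture, Algorithms 1 and 2 use at most $R$ rounds and guarantee

$$F(\hat x)-F^*\le\frac{164\,ML\,\sigma D}{R^{2/3}}.$$

*Proof:* The number of rounds is $k^3\le R$. Let $c_0=\arg\min\varphi$. The function $\varphi$ is $(\sigma/D)$-strongly convex and $\|\nabla\varphi(x^*)\|\le2\sigma$. Therefore

$$B_\varphi(x^*,c_0)\le2\sigma D,\qquad \|x^*-c_0\|\le2D.$$

By (2), $B_F(x^*,c_0)\le B_H(x^*,c_0)+2\sigma\|x^*-c_0\|\le6\sigma D$. Since $\lambda\le2ML\sigma/D$, the initial potential at $x^*$ is at most

$$6\sigma D+8ML\sigma D+8ML\sigma D\le19ML\sigma D.$$

Average Lemma 3 at $x=x^*$ over the $k^2$ stages. Convexity of $F$ gives $F(\hat x)-F^*\le(38+9/4)ML\sigma D/k^2$. Finally, $k\ge R^{1/3}/2$. □

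The following baselines come from known techniques and need no sharing.

*Lemma 4:* $\mathcal E_{\rm srv}(R)\le\min\{2\beta D^2/R^2,\ 5\delta D/R,\ \sigma D/\sqrt R\}$. The first two bounds are attained without using $H$.

*Proof:* See Appendix C. □

## V. Optimality Results

Throughout this section, $M\ge2$, $R\ge1$ and $T=9R+4$.

### A. Limiting the Progress of a Round

Split the devices into two groups of sizes $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$. The fractions $\alpha_1,\alpha_2$ of devices in the groups are both at least $1/3$.

Fix an orthonormal basis of $\mathbb R^n$, with $n\ge T$. Let $E_j$ be the span of its first $j$ vectors, with $E_j=\mathbb R^n$ for $j\ge n$. Call a function $G$ *closed at $j$* if $\nabla G(E_j)\subseteq E_j$.

*Lemma 5:* Consider smooth convex losses on $\mathbb R^n$. Suppose that the server and each of the two groups have the following property: among any four consecutive nonnegative integers, there is one at which all its losses are closed. Then for every $R$-round algorithm there are $d$ and a linear isometry $U:\mathbb R^n\to\mathbb R^d$ such that, when each loss $G$ is replaced by $G(U^\top\cdot)$, the output satisfies $U^\top\hat x\in E_{T-1}$.

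*Proof:* See Appendix D. □

### B. A Shared Auxiliary Dataset

*Theorem 2:* (a) For all $\beta,\delta,\sigma,D$,

$$\mathcal E_{\rm sh}(R)\ge\frac1{24}\min\Big\{\frac{\beta D^2}{T^2},\ \frac{\delta D}{T},\ \frac{\sigma D}{T^{2/3}}\Big\}.$$

(b) If $\delta\ge\sigma\sqrt T$ and $\beta D\ge\sigma T^T$, then $\mathcal E_{\rm sh}(R)\ge\sigma D/(24\sqrt T)$.

*Proof:* See Appendix E. □

The difficulty is to make $H$ follow the gradient of a hard chain at every point without ever revealing a new coordinate. We maximize over truncations of the chain and give a reward of slope $\eta$ for each retained coordinate. The rewards cause a gradient error of $\eta\sqrt T$, and the discarded links cause an error of order $\eta^{-1/2}$. Balancing the two produces the exponent $2/3$.

Part (b) shows that no guarantee independent of both $\beta$ and $\delta$ can improve on the order $\sigma D/\sqrt R$.

### C. An Auxiliary Dataset Kept in the Server

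*Theorem 3:* There are absolute constants $C_0,c_1>0$ such that, if $\min\{\beta D,\delta\}\ge C_0\sigma R^{9/2}$, then

$$\mathcal E_{\rm srv}(R)\ge c_1\,\sigma D/\sqrt R.$$

*Proof:* See Appendix F. □

### D. Performance Comparison

Theorem 1, Theorem 2(a) and Lemma 4 together give the main result.

*Corollary 1:* There are absolute constants $c_2,C_2>0$ such that, for all parameter values,

$$c_2\min\Big\{\frac{\beta D^2}{R^2},\frac{\delta D}{R},\frac{\sigma D}{R^{2/3}}\Big\}\le\mathcal E_{\rm sh}(R)\le C_2\min\Big\{\frac{\beta D^2}{R^2},\frac{\delta D}{R},\frac{ML\sigma D}{R^{2/3}}\Big\}.$$

Put $\sigma_R=\min\{\delta R^{-1/3},\beta DR^{-4/3}\}$. If $\sigma\ge\sigma_R$, the auxiliary dataset improves the minimax error by at most a constant factor, in either architecture. In particular, a fixed ratio $\sigma/\delta<1$ gives no improvement in order once $R\ge(\delta/\sigma)^3$. If $ML\sigma$ is much smaller than $\sigma_R$, sharing improves the error by a factor of order at least $\sigma_R/(ML\sigma)$.

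*Corollary 2:* Fix $M\ge2$ and $p>9/2$, and let $R\ge2$. If $\min\{\beta D,\delta\}\ge C_0\sigma R^{9/2}$ and $\beta D\le\sigma R^p$, then

$$\mathcal E_{\rm srv}(R)=\Theta(\sigma DR^{-1/2}),\qquad \mathcal E_{\rm sh}(R)=O(\sigma DR^{-2/3}\log R).$$

*Proof:* Combine Theorems 1 and 3 with Lemma 4. □

For a target accuracy $\Delta$, these two rates correspond to $(\sigma D/\Delta)^2$ rounds and, up to logarithms, $(\sigma D/\Delta)^{3/2}$ rounds. This is a worst-case separation and does not conflict with the experiments in [1], [3].

## VI. Conclusion

For smooth convex losses and a fixed number of devices, we have determined the deterministic minimax error with a shared auxiliary dataset up to one logarithmic factor. The auxiliary data contribute the rate $\sigma D/R^{2/3}$. When smoothness and heterogeneity are polynomially large, as in Theorem 3, data kept in the server give only $\sigma D/\sqrt R$.

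We have not determined the sharp dependence on $M$ and $L$, or the server-only rate for all smaller $\beta$ and $\delta$. Randomized algorithms, inexact local training and partial participation are outside our model.

## Appendix A: Proof of Lemma 1

Let $g=B_{f_i}(\cdot,z)$. It is convex, $\beta$-smooth and nonnegative, and $g(z)=0$. For $s\ge0$ and $\theta\in[0,1]$, define

$$V(s,\theta)=(1+s)\,g\Big(z+\frac{(1-\theta)x+\theta y-z}{1+s}\Big).$$

This is the perspective of a convex function composed with an affine map, so it is jointly convex. Put $X(s)=V(s,0)$ and $Y(s)=V(s,1)$. Convexity of $g$ gives $0\le X(s)\le g(x)$.

*Step 1: $V$ is nearly affine in $\theta$.* Let $t=1/(1+s)$, $p=z+t(x-z)$ and $q=z+t(y-z)$. For any function $G$, set

$$J_G=2G(p)+G(q)-3G\big((2p+q)/3\big).$$

This quantity is linear in $G$, zero for affine $G$, and nonnegative for convex $G$. The other devices' losses are convex and $F-H$ is $\sigma$-Lipschitz, so

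$$J_g=J_{f_i}\le J_F\le J_H+\tfrac43\sigma t\|x-y\|.$$

Since $B_H(\cdot,z)$ is convex, nonnegative and zero at $z$,

$$J_H\le2B_H(p,z)+B_H(q,z)\le t\,[2B_H(x,z)+B_H(y,z)].$$

Dividing by $t$ gives, for every $s$,

$$2X(s)+Y(s)-3V(s,\tfrac13)\le E:=2B_H(x,z)+B_H(y,z)+\tfrac43\sigma\|x-y\|. \tag{6}$$

*Step 2: telescoping over scales.* We have $(2s,\frac13)=\frac23(s,0)+\frac13(4s,1)$. Joint convexity therefore gives $3V(2s,\frac13)\le2X(s)+Y(4s)$. Together with (6) at $2s$, this yields

$$Y(2s)-Y(4s)\le2[X(s)-X(2s)]+E.$$

Summing over $2s=2^{-L},2^{-L+1},\dots,2^{L-1}$, we obtain

$$Y(2^{-L})\le Y(2^L)+2g(x)+2LE.$$

*Step 3: the two ends.* Smoothness gives $Y(2^L)\le2^{-L-1}\beta\|y-z\|^2$. With $t=1/(1+2^{-L})$,

$$g(y)-Y(2^{-L})\le g(y)-g(z+t(y-z))\le(1-t)\langle\nabla g(y),y-z\rangle\le2^{-L}\beta\|y-z\|^2.$$

Since $2^L\ge3\beta D/\sigma$, we conclude that

$$g(y)\le2g(x)+2LE+\frac\sigma{2D}\|y-z\|^2.$$

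Substituting $E$ and using $B_\varphi(\cdot,z)=B_H(\cdot,z)+\frac{\sigma}{2D}\|\cdot-z\|^2$ gives (3). □

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* We show by induction that $\Psi_j(v_j)\ge A_j(\Gamma+S)(y_j)$. The case $j=0$ is trivial. The function $\Psi_{j-1}$ is $2K$-strongly convex, and $\Gamma\ge\Gamma_j$. Hence

$$
\begin{aligned}
\Psi_j(v_j)&\ge A_{j-1}(\Gamma_j+S)(y_{j-1})+j(\Gamma_j+S)(v_j)+K\|v_j-v_{j-1}\|^2\\
&\ge A_j\Big[(\Gamma_j+S)(y_j)+\tfrac K2\|y_j-q_j\|^2\Big]\ge A_j(\Gamma+S)(y_j).
\end{aligned}
$$

The second inequality uses convexity, the identity $y_j-q_j=(j/A_j)(v_j-v_{j-1})$, and $A_j\ge j^2/2$. The third uses smoothness. □

*Lemma 3.* We bound $(\Gamma+S)(y_k)$ from both sides.

Average (3) over $z\sim\nu_i$, divide by two, and use $\frac32L\sigma r\le\frac\mu2r^2+\frac{9L^2\sigma^2}{8\mu}$. For all $x$ and $y$, this gives

$$\tfrac12\tilde f_i(y)\le g_i(x)+\tfrac\mu2\|x-y\|^2+L\tilde\varphi_i(y)+\frac{9L^2\sigma^2}{8\mu}.$$

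Minimize over $x$, sum over $i$, and add $\frac12\underline F(y)$. At $y=y_k$ we get

$$\tfrac12F(y_k)\le(\Gamma+S)(y_k)+\frac{9ML^2\sigma^2}{8\mu}. \tag{7}$$

For the other side, note that $\nabla g_i(x_{i,j})=\mu(q_j-x_{i,j})=\nabla g_i^\mu(q_j)$. The tangent plane of $g_i^\mu$ at $q_j$, evaluated at $x$, therefore equals

$$g_i(x)-B_{g_i}(x,x_{i,j})-\tfrac\mu2\|x_{i,j}-q_j\|^2.$$

Also $B_{g_i}=B_{f_i}+3LB_\varphi$. Let primes denote the new state. Averaging with the weights $j/A_k$ and summing over $i$ gives

$$\frac{\Psi_k(x)}{A_k}\le\lambda\|x-c\|^2+S(x)+\sum_ig_i(x)-\sum_i\big[\tilde f_i'(x)+3L\tilde\varphi_i'(x)\big].$$

The first three terms on the right add up to $\frac12\underline F(x)+P(x)$.

The function $\Psi_k/A_k$ equals $ML\varphi+\lambda\|\cdot\|^2$ plus an affine function, and it is minimized at $c'=v_k$. By Lemma 2,

$$\frac{\Psi_k(x)}{A_k}\ge(\Gamma+S)(y_k)+ML\,B_\varphi(x,c')+\lambda\|x-c'\|^2.$$

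The last two displays give $(\Gamma+S)(y_k)\le\frac12\underline F(x)+P(x)-P'(x)$. Combine this with (7) and $\underline F\le F$. □

## Appendix C: Proof of Lemma 4

*First bound.* Apply Lemma 2 with $\Gamma=F$, $S=0$, $c=0$ and $k=R$, and evaluate $\Psi_k$ at $x^*$.

*Second bound.* Let $\delta<\infty$, $\mu=\delta R/D$ and $\Gamma=\frac1M\sum_iF_i^\mu\le F$. Running (4) for $R-1$ steps with $S=0$ and $c=0$ gives a point $y$ with $\Gamma(y)\le F^*+4\mu D^2/R^2$. For $R=1$, the point $y=0$ has this property by the definition of the envelope.

In the last round, collect the proximal points $x_i$ of $F_i$ at $y$ and output their mean $\bar x$. The functions $F_i-F$ are $\delta$-Lipschitz and sum to zero at $y$. Hence

$$F(\bar x)\le\frac1M\sum_iF(x_i)\le\frac1M\sum_i\big[F_i(x_i)+\delta\|x_i-y\|\big]\le\Gamma(y)+\frac{\delta^2}{2\mu}\le F^*+\frac{5\delta D}R.$$

*Third bound.* Put $\eta=D/(\sigma\sqrt R)$ and $z_1=0$. Iterate

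$$x_t=\arg\min_x\{\eta H(x)+\tfrac12\|x-z_t\|^2\},\qquad z_{t+1}=z_t-\eta\nabla F(x_t).$$

By (2), $\|z_{t+1}-x_t\|\le\eta\sigma$. Therefore

$$2\eta[F(x_t)-F^*]\le2\langle z_t-z_{t+1},x_t-x^*\rangle\le\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2+\eta^2\sigma^2.$$

Summing over $t\le R$ shows that the mean of the $x_t$ has error at most $\sigma D/\sqrt R$. □

## Appendix D: Proof of Lemma 5

Take $d=n+(M+1)(R+1)Q+1$. Simulate the algorithm in $3R+1$ phases: the server, group 1 and group 2 in each round, and the server once more at the end. We maintain an index $j$, initially zero, and the images $U_1,\dots,U_j$ of the first $j$ basis vectors.

At the start of a phase, increase $j$ by at most three so that all losses of the acting party are closed at $j$. Choose the new vectors $U_l$ to be orthonormal, and orthogonal to the earlier ones and to all earlier query points. Answer the queries of this phase using the functions

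$$\bar G(x)=G(\langle U_1,x\rangle,\dots,\langle U_j,x\rangle,0,\dots,0).$$

At the end, $j\le9R+3=T-1$. Choose the remaining columns of $U$ orthogonal to all query points and to $\hat x$. The dimension $d$ is large enough for all these choices, and $U^\top\hat x\in E_{T-1}$.

It remains to check that the answers agree with the functions $G(U^\top\cdot)$. A query point $v$ from a phase with index $j$ satisfies $U^\top v\in E_j$. By closedness, $\bar G$ and $G(U^\top\cdot)$ have the same value and gradient at every point with this property. The answer to a query (1) lies in $v+\operatorname{span}(U_1,\dots,U_j)$, so it has the same property. It therefore satisfies the optimality condition for the true functions as well. □

The embedding preserves Assumptions 1 and 2 and condition (2).

**Rescaling.** We also use the following observation. Suppose an instance has a minimizer of norm $D_0$, and replace each loss $G$ by

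$$\frac{\gamma D}{D_0}\,G\Big(\frac{D_0x}{D}\Big). \tag{8}$$

The minimizer then has norm $D$. Divergences are multiplied by $\gamma$, smoothness by $\gamma D_0/D$, and errors by $\gamma D/D_0$. Closedness is unchanged.

## Appendix E: Proof of Theorem 2

Let $\psi_\tau(r)=\max_{|q|\le1}(qr-\tau q^2/2)$ be the Huber function. It is nonnegative, 1-Lipschitz and $(1/\tau)$-smooth, and

$$\psi_\tau(r)\ge|r|-\tau/2,\qquad \psi_\tau'(r)^2\le2\psi_\tau(r)/\tau. \tag{9}$$

Take $\omega=1$ for part (a) and $\omega=\sqrt T$ for part (b). Set

$$\tau_t=\omega^{t-1},\qquad \eta=(T\omega)^{-1/3},\qquad \kappa=T^{1/6}\omega^{-1/3},\qquad a=3T\tau_T.$$

Then $\eta\le1$ and $\eta\sqrt T=(\eta\omega)^{-1/2}=\kappa\ge1$.

*Step 1: the device losses.* For $x\in\mathbb R^T$, with the constant $x_0=a$, let

$$F(x)=\sum_{t=1}^T\psi_{\tau_t+2}(x_{t-1}-x_t).$$

Let $G_1$ and $G_2$ collect the odd and the even terms. Give each device of group $l$ the loss $G_l/\alpha_l$. Each $G_l$ is $\frac23$-smooth and $\sqrt T$-Lipschitz. The device losses are therefore 2-smooth, with divergence at most $3\sqrt T$. In the standard basis, $G_1$ is closed at odd $j$ and $G_2$ is closed at even $j$.

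The point $(a,\dots,a)$ minimizes $F$, with value zero and norm $D_0=a\sqrt T$. By (9),

$$x_T=0\quad\Longrightarrow\quad F(x)\ge a-\tfrac32T\tau_T=a/2. \tag{10}$$

*Step 2: the auxiliary loss.* To make $H$ smooth, we give each link its own variables. For $\zeta=(y_1,\dots,y_{T+1},z_1,\dots,z_T)$ and $0\le t\le T$, define

$$
\begin{aligned}
f(\zeta)&=\sum_{s=1}^T\psi_{\tau_s}(y_s-z_s),\\
h_t(\zeta)&=\sum_{s\le t}\big[\psi_{\tau_s}(y_s-z_s)+\eta|z_s|\big]+\psi_{\tau_{t+1}}(y_{t+1}),\qquad h=\max_{0\le t\le T}h_t.
\end{aligned}
$$

Let $\Lambda x$ be the point with $y_s=x_{s-1}$ and $z_s=x_s$. The linear part of this affine map has norm $\sqrt2$. Write $f^1$ and $h^1$ for the Moreau envelopes with $\mu=1$. The envelope of $\psi_\tau(y-z)$ in the two variables $(y,z)$ is $\psi_{\tau+2}(y-z)$, so $F=f^1\circ\Lambda$. Define

$$H=h^1\circ\Lambda.$$

This function is convex and 2-smooth.

*Step 3: $H$ is closed at every $j$.* Let $\Pi_j$ be the projection onto $E_j$. Let $\hat\Pi_j$ set to zero all $z_s$ with $s>j$ and all $y_s$ with $s>j+1$. Then

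$$\Lambda\Pi_j=\hat\Pi_j\Lambda,\qquad h_t\circ\hat\Pi_j=h_{\min(t,j)}.$$

Thus $h\circ\hat\Pi_j\le h$. Since $\hat\Pi_j$ is a contraction, also $h^1\circ\hat\Pi_j\le h^1$, and so $H\circ\Pi_j\le H$. Every $x\in E_j$ therefore minimizes $H$ on $x+E_j^\perp$, which gives $\nabla H(x)\in E_j$.

*Step 4: the auxiliary divergence.* Fix $x$ and put $\xi=\Lambda x$. Let $\zeta=(y,z)$ be the proximal point of $h$ at $\xi$, and let $g=\xi-\zeta$. Then $g$ is a convex combination of subgradients of the pieces $h_t$ that attain the maximum at $\zeta$. Its $y$-entries are at most 1 and its $z$-entries at most 2 in absolute value. Consequently,

$$|y_{s+1}-z_s|\le3\qquad(1\le s\le T). \tag{11}$$

Let $t<T$ attain the maximum. By the Lipschitz property,

$$\psi_{\tau_{t+1}}(y_{t+1})\le\psi_{\tau_{t+1}}(y_{t+1}-z_{t+1})+|z_{t+1}|.$$

The inequalities $h_{t+1}(\zeta)\le h_t(\zeta)$ and $h_T(\zeta)\le h_t(\zeta)$ then give, respectively,

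$$\eta|z_{t+1}|+\psi_{\tau_{t+2}}(y_{t+2})\le|z_{t+1}|,\qquad \sum_{s=t+2}^T\psi_{\tau_s}(y_s-z_s)\le|z_{t+1}|.$$

By (9) and (11), the first of these implies $\eta|z_{t+1}|\le3+\tau_{t+2}/2\le4\tau_{t+2}$. The second, with (9), now implies

$$\sum_{s=t+3}^T\psi'_{\tau_s}(y_s-z_s)^2\le\frac{2|z_{t+1}|}{\tau_{t+3}}\le\frac8{\eta\omega}=8\kappa^2.$$

A subgradient of $h_t$ at $\zeta$ differs from $\nabla f(\zeta)$ by four contributions:

- the terms $\eta|z_s|$, of norm at most $\eta\sqrt T=\kappa$;
- the last term of $h_t$, of norm at most 1;
- the links $t+1$ and $t+2$, of norm at most 2;
- the later links, of norm at most $4\kappa$.

The total is at most $8\kappa$. For $t=T$ only the first two contributions occur, so the same bound holds. Hence $\|g-\nabla f(\zeta)\|\le8\kappa$.

The proximal point of $f$ at $\zeta+\nabla f(\zeta)$ is $\zeta$. Its proximal point at $\xi=\zeta+g$ is therefore within $8\kappa$ of $\zeta$. This means $\|\nabla f^1(\xi)-\nabla h^1(\xi)\|\le8\kappa$, and so

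$$\|\nabla F(x)-\nabla H(x)\|\le8\sqrt2\,\kappa\le12\kappa.$$

*Step 5: scaling.* Apply (8). The resulting instance has smoothness at most $6\gamma T^{3/2}\tau_T/D$, device divergence at most $3\gamma\sqrt T$, and auxiliary divergence at most $12\gamma\kappa$. By Steps 1 and 3, Lemma 5 applies in the shared architecture. By (10), the error is at least $\gamma D/(2\sqrt T)$.

For (a), we have $\tau_T=1$ and $\kappa=T^{1/6}$. Take

$$\gamma=\tfrac1{12}\min\{\beta DT^{-3/2},\ \delta T^{-1/2},\ \sigma T^{-1/6}\}.$$

For (b), we have $\tau_T=T^{(T-1)/2}$ and $\kappa=1$. Take $\gamma=\sigma/12$. □

## Appendix F: Proof of Theorem 3

Here $C$ denotes absolute constants that may change from line to line. Write $x\in\mathbb R^{2T}$ in blocks $x_t=(u_t,w_t)$. Set $u_0=T$, $w_0=0$ and $D_0=T^{3/2}$. Define vectors $a,b\in\mathbb R^T$ by

$$a_t=u_{t-1}-u_t,\qquad b_t=w_{t-1}+w_t.$$

Let

$$\Phi(\xi)=\max_{1\ge p_1\ge\dots\ge p_T\ge0}\big\{\langle p,\xi\rangle-\tfrac12\|p\|^2\big\}.$$

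This function is nonnegative, convex and 1-smooth, and its gradient is the maximizing $p$. Setting a tail of $p$ to zero preserves feasibility, so

$$\xi_s=0\text{ for all }s>t\quad\Longrightarrow\quad\partial_s\Phi(\xi)=0\text{ for all }s>t. \tag{12}$$

*Step 1: the device losses.* Let $\rho$ satisfy $\rho(0)=0$ and $\rho'(r)=\min\{(r-1)_+,8D_0\}$. Let $w^{(1)}$ consist of the even-indexed entries of $w$, and $w^{(2)}$ of the odd-indexed entries. For a constant $C_1\ge1$ fixed in Step 4, put $\theta=2C_1D_0^2$ and, for $l=1,2$,

$$N_l=\big(\|x\|^2/D_0^2+8\|w^{(l)}\|^2\big)^{1/2},\qquad W_l=\theta\rho(N_l),\qquad W_0=\tfrac\theta2\big(\|x\|/D_0-1\big)_+^2.$$

Define

$$G_1=\tfrac12\Phi(a-b)+W_1,\qquad G_2=\tfrac12\Phi(a+b)+W_2.$$

Each device of group $l$ holds $G_l/\alpha_l+W_0$, so $F=G_1+G_2+W_0$. The device losses are convex and $CD_0^2$-smooth. Both $G_l$ are $CD_0^3$-Lipschitz, so the device divergence is at most $CD_0^3$.

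The point $u=(T,\dots,T)$, $w=0$ has norm $D_0$ and minimizes $F$ with value zero. Convexity of $\Phi$ and the choice $p=(1,\dots,1)$ give

$$F(x)\ge\Phi(a)\ge T/2-u_T. \tag{13}$$

*Step 2: closedness of the device losses.* Order the basis block by block. In an odd block use $(1,1)/\sqrt2$ first and $(1,-1)/\sqrt2$ second. In an even block use the opposite order.

Let $t$ be odd and $x\in E_{2t-1}$. Then $u_t=w_t$ and all later blocks vanish. Since

$$(a-b)_s=(u_{s-1}-w_{s-1})-(u_s+w_s),$$

the entries with $s>t$ are zero, and the entries with $s\le t$ have gradients in $E_{2t-1}$. By (12), the gradient of $\Phi(a-b)$ with respect to $x$ lies in $E_{2t-1}$. The gradient of $W_1$ is a combination of $x$ and of vectors in even blocks before $t$, so it lies there too.

Thus group 1 is closed at all $j\equiv1\pmod4$. Symmetrically, group 2 is closed at all $j\equiv3\pmod4$. Here we used that $W_0$ is closed at every $j$. Note also that $W_1$ and $W_2$ are closed at every even $j$.

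*Step 3: the part of $F$ that $H$ must imitate.* Let

$$Z=\tfrac12\Phi(a-b)+\tfrac12\Phi(a+b)-\Phi(a).$$

Smoothness of $\Phi$ and $\|b\|\le2\|w\|$ give $0\le Z\le2\|w\|^2$ and $\|\nabla Z\|\le C\|w\|$. The function $Z$ is $C$-smooth. Each of its partial derivatives is bounded by $C$, because $\nabla\Phi\in[0,1]^T$ and each variable occurs in at most two entries of $a$ or $b$.

Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Set $Z_1=\chi(\|w\|)Z$. The product rule and (12) show the following:

- (i) $Z_1$ is $C$-smooth, vanishes for $\|w\|\le1$, and satisfies $\|\nabla Z-\nabla Z_1\|\le C$.
- (ii) If the blocks $t,\dots,T$ of $x$ vanish, then $\nabla Z_1(x)$ vanishes beyond block $t$, and its block $t$ has norm at most $C$.

*Step 4: hiding the tail.* Let $r_s=\|(x_s,\dots,x_T)\|$. Define

$$\pi(x)_s=\chi(r_s)\,x_s,\qquad Z_2=Z_1\circ\pi.$$

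Since $\pi$ only shrinks blocks, $Z_2=0$ for $\|w\|\le1$. Near a point of $E_{2t}$, the map $\pi$ is unchanged when all blocks after $t$ are negated. Hence $Z_2$ is closed at every even $j$.

We claim that $\|\nabla Z_2-\nabla Z_1\|\le C$ and that $Z_2$ is $C_1$-smooth for an absolute constant $C_1\ge1$.

Fix $x$. Call the blocks with $r_s<2$ the *tail*. They form a final segment, possibly empty, and $\|x_{\rm tail}\|<2$. Let $J$ be the Jacobian of $\pi$ at $x$, and let $g=\nabla Z_1(\pi(x))$.

Outside the tail, the components of $\pi$ agree with the identity to second order at $x$. Each function $\chi_s=\chi(r_s)$ has gradient and Hessian of norm at most $C$. Therefore $J-I$ has nonzero rows only in the tail, and

$$\|J-I\|\le1+C\|x_{\rm tail}\|\le C.$$

The point $\pi(x)$ is within distance 2 of $x$. It is also within distance 2 of $x$ with its tail set to zero. By (i) and (ii), it follows that $\|g-\nabla Z_1(x)\|\le C$ and $\|g_{\rm tail}\|\le C$. Hence

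$$\|\nabla Z_2(x)-\nabla Z_1(x)\|\le\|(J-I)^\top g\|+\|g-\nabla Z_1(x)\|\le C.$$

For smoothness, hold $g$ fixed. The second derivative of $\langle g,\pi\rangle$ at $x$ along a unit vector $v$ is

$$\sum_{s\in{\rm tail}}\big\langle g_s,\ 2(\partial_v\chi_s)v_s+(\partial_v^2\chi_s)x_s\big\rangle.$$

Its absolute value is at most $C\|g_{\rm tail}\|(1+\|x_{\rm tail}\|)\le C$. The pointwise Lipschitz constant of $\nabla Z_2$ at $x$ is thus at most $C\|J\|^2+C\le C$. This holds at every $x$, which proves the claim. The function $Z_2$ does not depend on $\theta$, so the choice of $C_1$ is not circular.

*Step 5: the auxiliary loss.* Put

$$H=W_0+W_1+W_2+Z_2.$$

It is $CD_0^2$-smooth and closed at every even $j$. To prove convexity, it suffices to show that its Hessian is positive semidefinite almost everywhere.

Where $\|w\|<1$, this holds because $Z_2=0$. Elsewhere $\nabla^2Z_2\succeq-C_1I$. The Hessian of $\frac12(\|v\|-1)^2$ is at least $\frac12I$ when $\|v\|\ge2$, and there are two cases.

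- If $\|x\|>2D_0$, then $\nabla^2W_0\succeq\frac{\theta}{2D_0^2}I=C_1I$.
- If $\|x\|\le2D_0$ and $\|w\|\ge1$, then some $l$ has $\|w^{(l)}\|^2\ge1/2$, so $2\le N_l\le6D_0$. On this range $\rho(r)=\frac12(r-1)^2$, and hence $\nabla^2W_l\succeq C_1I$.

Thus $H$ is convex.

Finally, $F-H=\Phi(a)+(Z-Z_2)$. Let $p=\nabla\Phi(a)$ and $p_{T+1}=0$. The gradient of $\Phi(a)$ with respect to $u$ has entries $p_{t+1}-p_t$. Since $p$ is monotone with values in $[0,1]$, this gradient has norm at most 1. Steps 3 and 4 then give $\|\nabla F-\nabla H\|\le C_3$ everywhere, for an absolute constant $C_3$.

*Step 6: scaling.* Apply (8) with $\gamma=\sigma/C_3$. The auxiliary divergence is at most $\sigma$, the smoothness is at most $C\sigma T^{9/2}/D$, and the device divergence is at most $C\sigma T^{9/2}$. Since $T\le13R$, the instance is admissible when $C_0$ is large enough.

By Steps 2 and 5, Lemma 5 applies in the server-only architecture and forces $u_T=0$ at the output. By (13), the error is at least

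$$\frac{\gamma D}{D_0}\cdot\frac T2=\frac{\sigma D}{2C_3\sqrt T}\ge\frac{c_1\sigma D}{\sqrt R}.\qquad\square$$
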